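\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\SN}{\mathrm{SN}}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\val}[1]{\llparenthesis #1\rrparenthesis}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\n}[1]{\mathsf{#1}}
\newcommand{\El}{\n{El}}
\newcommand{\letin}[2]{\n{let}\ \langle #1\rangle=#2\ \n{in}\ }

\title{Multi-level Contextual Pure Type Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-level contextual type theory has bound variables, meta-variables and variables of every higher level. Boespflug and Pientka proved its type checking decidable for $\beta\eta$-normal forms over LF. We drop the restriction to normal forms and replace LF by a functional pure type system. Types are compared by $\beta$-conversion, local contexts may declare variables of any sort, and the sort of a product does not depend on the local context of its bound variable.

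We give a condition on the axioms and rules, called tameness, under which the calculus with all its levels is strongly normalizing. Type checking is then decidable, provided the axioms and rules are effective. This covers the whole $\lambda$-cube, including the Calculus of Constructions. When universes are closed under products and no rule has an empty domain sort, the condition is also necessary: without it, three levels suffice to lose both normalization and decidability. This happens over higher-order logic and over a predicative hierarchy with two universes.
\end{abstract}

\section{Introduction}

A hole in a proof comes with a context. Suppose we want a term of type $\Pi\alpha{:}{*}.\,\alpha\to\alpha$ and have introduced $\alpha$ and $x{:}\alpha$. What remains is a hole $u$ of contextual type $\alpha[\alpha{:}{*},x{:}\alpha]$, and the partial proof is $\lambda\alpha.\lambda x.\,u[\alpha,x]$. The tactic that took this step is the function $\lambda u.\lambda\alpha.\lambda x.\,u[\alpha,x]$. We finish the proof by applying it to the open term $(\alpha,x.\,x)$. While writing the tactic we may in turn leave a hole that depends on $u$, and so on upwards.

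Boespflug and Pientka \cite{BP} account for such dependencies by giving every variable a level, extending the two levels of Nanevski, Pfenning and Pientka \cite{NPP}. Their main theorem is that type checking is decidable for the canonical forms of multi-level LF. Our example lies outside that theorem for two reasons: it quantifies over a type, and the finished proof is a redex. They leave a calculus with redexes to future work. M\oe bius \cite{Moebius} later combined levels with System F polymorphism and was shown to preserve types.

This paper builds the multi-level calculus, with redexes and $\beta$-conversion, over any functional pure type system. We keep the product rule of \cite{BP}, in which the sort of $\Pi x{:}A[\Phi].\,B$ is determined by the sorts of $A$ and $B$, and we allow $\Phi$ to declare variables of any sort. A product can therefore hide quantifiers that the underlying system does not have.

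We identify a reachability condition on the axioms and rules, \emph{tameness}, which makes these quantifiers harmless. Every tame system is strongly normalizing (Theorem~\ref{thm:sn}), and every effective tame system has decidable type checking (Theorem~\ref{thm:main}). LF, $F_\omega$ and the Calculus of Constructions are tame, as are some systems with cyclic axioms.

We also prove a converse for \emph{standard} systems, those whose universes are closed under products and whose rules have inhabited domain sorts. If such a system is not tame, then type checking is undecidable with just bound variables, meta-variables and meta$^2$-variables. The proof uses a form of Girard's paradox with a single, closed, polymorphic abstraction, which is what lets it respect the levels. For effective standard systems, we thus determine exactly how far the decidability theorem of \cite{BP} extends.

\section{Language definition}

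\subsection{Syntax}

A \emph{specification} consists of sorts $s$, axioms $s:s'$ and rules $(s_1,s_2,s_3)$ \cite{Bar92}. All specifications in this paper are \emph{functional}: $s'$ is a partial function of $s$, and $s_3$ is a partial function of $(s_1,s_2)$. A specification is \emph{effective} if its sorts are natural numbers and both partial functions are computable with decidable domains. Every finite specification can be presented effectively.

A \emph{shape} of level $n$ is a list $(\kappa_1,\dots,\kappa_r)^n$ of shapes, where $r\ge0$ and the levels of the $\kappa_i$ are non-increasing and smaller than $n$. Every variable has a shape, and we write $x^n$ to display its level.
\[
\begin{array}{lrcl}
\text{Terms} & M,A,B &::=& s \mid x[\sigma] \mid \Pi x{:}U.\,B \mid \lambda x{:}U.\,M \mid M\,N\\
\text{Objects} & N &::=& \hat\Phi^n.M\\
\text{Contextual types} & U &::=& A[\Phi^n]\\
\text{Substitutions} & \sigma &::=& N_1,\dots,N_r\\
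\text{Contexts} & \Psi,\Phi,\Delta &::=& \cdot \mid \Psi,x{:}U
\end{array}
\]
Here $\hat\Phi$ is the list of variables of $\Phi$. They are bound in $\hat\Phi^n.M$ and in $A[\Phi^n]$. If their shapes are $\kappa_1,\dots,\kappa_r$, both expressions have shape $(\kappa_1,\dots,\kappa_r)^n$. In $x{:}U$ the shapes of $x$ and $U$ agree, and in $x[\sigma]$ the entries of $\sigma$ have the shapes listed in the shape of $x$. We omit empty lists and brackets, and work up to renaming of bound variables.

For $N=\hat\Phi^n.M$ of the same shape as $x$, the capture-avoiding substitution $[N/x]$ is structural except for the clause
\[
[N/x](x[\sigma])=[\sigma']M\qquad\text{where }\sigma'=[N/x]\sigma .
\]
The operation $[\sigma']$ replaces the variables $\hat\Phi$ by the entries of $\sigma'$, one after another. These variables have levels below $n$, so substitution is total. It may create $\beta$-redexes, and it leaves them in place.

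Reduction $\longrightarrow$ contracts $(\lambda x{:}U.\,M)\,N$ to $[N/x]M$ when $N$ has the shape of $x$. It acts anywhere in an expression, including annotations. We write $\equiv$ for the equivalence it generates.

\begin{lemma}[Confluence]\label{lem:cr}
Substitution satisfies the usual composition law and respects $\longrightarrow^*$. Reduction is confluent.
\end{lemma}
\begin{proof}
Represent expressions in the simply typed $\lambda$-calculus, with a base type $\n{tm}$ for terms and one base type for the contextual types of each shape. The shape $(\kappa_1,\dots,\kappa_r)^n$ becomes $\kappa_1\to\dots\to\kappa_r\to\n{tm}$. Then $x[\sigma]$ is an application and $\hat\Phi^n.M$ is an abstraction. The other constructs become constants indexed by shapes.

Expressions are represented by long normal forms, and $[N/x]$ is ordinary substitution followed by normalization. Reduction is the higher-order rewrite system with rules
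$\n{app}_\kappa(\n{lam}_\kappa(U,\lambda x.F\,x),N)\to F\,N$.
This gives the first claim. The left-hand sides are linear patterns and do not overlap, and such systems are confluent \cite{MN}.
\end{proof}

In particular, convertible products have convertible components, and a product is convertible neither to a sort nor to a variable.

\subsection{Context operations}

The \emph{chopped} context $\Psi|_n$ is obtained by deleting from $\Psi$ all declarations of level below $n$. For $k\ge n$ we have $(\Psi|_n)|_k=\Psi|_k$.

We keep ambient contexts in order of introduction and extend them by concatenation. A declaration of level $k$ will only mention free variables of level at least $k$. Stable sorting by level therefore respects dependencies, and recovers the sorted contexts and the merging operation of \cite{BP}.

\subsection{Typing rules}

The judgments are $\vdash\Psi$, $\Psi\vdash M:A$, $\Psi\vdash U:s$ and $\Psi\vdash N:U$. Their rules are in Figure~\ref{fig:rules}. For $\Phi=y_1{:}U_1,\dots,y_r{:}U_r$ and $\sigma=N_1,\dots,N_r$, the notation $\Psi\vdash\sigma:\Phi$ abbreviates the $r$ judgments $\Psi\vdash N_i:[N_1,\dots,N_{i-1}]U_i$. A \emph{type} is a term $A$ with $\Psi\vdash A:s$ for some $s$.

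\begin{figure}[ht]
\begin{gather*}
\frac{}{\vdash\cdot}\qquad
\frac{\Psi\vdash U:s\quad x\text{ fresh}}{\vdash\Psi,x{:}U}\qquad
\frac{\vdash\Psi\quad s:s'}{\Psi\vdash s:s'}\,\textsc{Sort}\\[1ex]
\frac{\vdash\Psi\quad x{:}A[\Phi^n]\in\Psi\quad\Psi\vdash\sigma:\Phi}{\Psi\vdash x[\sigma]:[\sigma]A}\,\textsc{Var}\\[1ex]
\frac{\Psi\vdash U:s_1\quad\Psi,x{:}U\vdash B:s_2\quad(s_1,s_2,s_3)\text{ a rule}}{\Psi\vdash\Pi x{:}U.\,B:s_3}\,\textsc{Pi}\\[1ex]
\frac{\Psi,x{:}U\vdash M:B\quad\Psi\vdash\Pi x{:}U.\,B:s}{\Psi\vdash\lambda x{:}U.\,M:\Pi x{:}U.\,B}\,\textsc{Lam}\\[1ex]
\frac{\Psi\vdash M:\Pi x{:}U.\,B\quad\Psi\vdash N:U}{\Psi\vdash M\,N:[N/x]B}\,\textsc{App}\qquad
\frac{\Psi\vdash M:A\quad\Psi\vdash B:s\quad A\equiv B}{\Psi\vdash M:B}\,\textsc{Conv}\\[1ex]
\frac{\vdash\Psi\quad\Psi|_n,\Phi\vdash A:s}{\Psi\vdash A[\Phi^n]:s}\,\textsc{CType}\qquad
\frac{\Psi\vdash A[\Phi^n]:s\quad\Psi|_n,\Phi\vdash M:A}{\Psi\vdash\hat\Phi^n.M:A[\Phi^n]}\,\textsc{Obj}
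\end{gather*}
\caption{Typing rules}\label{fig:rules}
\end{figure}

The fragment with only level $0$ is the underlying pure type system. For LF, take $\n{type}:\n{kind}$ with the rules $(\n{type},s,s)$, and declare the constants of the signature as variables of a sufficiently high level. The system of \cite{BP} corresponds to the part of this instance in which expressions are $\beta$-normal and $\eta$-long, and type families are declared only in the signature.

Some terminology is needed for our conditions. A sort $s$ is \emph{typed} if there is an axiom $s:s'$, and is a \emph{top} sort otherwise. It is a \emph{target} if it is the third component of a rule. A \emph{universe} is a typed target, so a variable ranging over a universe may be instantiated with a product. Write $s_2\leadsto s_3$ if there is a rule $(s_1,s_2,s_3)$, and $\leadsto^*$ for the reflexive transitive closure.

\begin{definition}[Tame and standard specifications]
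A sort $s$ is a \emph{kind sort} if $u:u'$ and $u'\leadsto^* s$ for some universe $u$. It is \emph{small} if $s\leadsto^* t$ for some typed sort $t$.

A specification is \emph{tame} if it has no rule $(s_1,s_2,s_3)$ in which $s_1$ and $s_2$ are kind sorts and $s_3$ is small.

It is \emph{standard} if $(u,u,u)$ is a rule for every universe $u$, and the first component of every rule is the sort of some type, in some context of the underlying pure type system.
\end{definition}

For a finite specification, tameness is checked by two graph searches. The eight systems of the $\lambda$-cube are standard and tame, since their only kind sort is $\Box$, which is not small. System F with the additional axiom $\Box:*$ is also standard and tame.

Higher-order logic has axioms $*:\Box$ and $\Box:\triangle$, and rules $(*,*,*)$, $(\Box,*,*)$ and $(\Box,\Box,\Box)$. It is standard but not tame. The same holds for the hierarchy $\mathcal U_0:\mathcal U_1:\mathcal U_2$ with rules $(\mathcal U_i,\mathcal U_j,\mathcal U_{\max(i,j)})$. Without contextual types, both are strongly normalizing, being subsystems of Luo's ECC \cite{Luo}.

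\subsection{Properties}

The results of this subsection hold for every functional specification. We write $\Psi\vdash J$ for any of the four judgments.

\begin{lemma}[Chopping, Weakening]\label{lem:weak}\mbox{}
\begin{enumerate}
\item A derivation of $\Psi\vdash J$ contains a derivation of $\vdash\Psi$, and the free variables of $J$ are declared in $\Psi$.
\item If $\vdash\Psi$ then $\vdash\Psi|_n$. If $U$ has level at least $n$, then $\Psi\vdash U:s$ and $\Psi\vdash N:U$ remain derivable with $\Psi|_n$ in place of $\Psi$.
\item If $\Psi\vdash J$ and $\vdash\Psi'$, and $\Psi'$ contains every declaration of $\Psi$, then $\Psi'\vdash J$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 is by induction on the derivation. Part 2 is by induction on $\Psi$, using $(\Psi|_n)|_k=\Psi|_k$ in \textsc{CType} and \textsc{Obj}. Part 3 is by induction on the height of the derivation. For \textsc{CType} and \textsc{Obj} we need $\vdash\Psi'|_n,\Phi$. Part 2 gives $\vdash\Psi'|_n$, and we add the declarations of $\Phi$ one at a time, applying the induction hypothesis to the subderivations given by part 1. The other binders are treated in the same way.
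\end{proof}

\begin{lemma}[Substitution]\label{lem:subst}
If $\Psi\vdash N:U$ and $\Psi,x{:}U,\Psi'\vdash J$, then $\Psi,[N/x]\Psi'\vdash[N/x]J$.
\end{lemma}
\begin{proof}
We use induction on the level $n$ of $x$, and then on the second derivation. Let $U=A[\Phi^n]$, $N=\hat\Phi^n.M$ and $\Theta=\Psi,[N/x]\Psi'$.

Suppose the last rule is \textsc{Var} with subject $x[\sigma]$. Since $x$ is not free in $U$, the inner hypothesis gives $\Theta\vdash\sigma':\Phi$ for $\sigma'=[N/x]\sigma$. Weakening $\Psi|_n,\Phi\vdash M:A$ gives $\Theta,\Phi\vdash M:A$. The outer hypothesis, applied once for each variable of $\Phi$, gives $\Theta\vdash[\sigma']M:[\sigma']A$.

Suppose the last rule is \textsc{CType} or \textsc{Obj} at level $k$. If $k\le n$, chopping keeps $x$, and $\Psi|_k\vdash N:U$ by Lemma~\ref{lem:weak}(2). The inner hypothesis then applies to the chopped premise. If $k>n$, then $x$ does not occur in that premise by Lemma~\ref{lem:weak}(1), and we reuse it unchanged.

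All other premises and rules follow directly from the inner hypothesis.
\end{proof}

\begin{lemma}[Conversion of contextual types]\label{lem:conv}
Let $\Psi\vdash U:s$, $\Psi\vdash U':s'$ and $U\equiv U'$.
\begin{enumerate}
\item If $\Psi\vdash N:U$ then $\Psi\vdash N:U'$.
\item If $\Psi,x{:}U,\Psi'\vdash J$ then $\Psi,x{:}U',\Psi'\vdash J$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on the level. By confluence, $U=A[\Phi^n]$ and $U'=A'[\Phi'^n]$ have convertible components. For part 1, change the declarations of $\Phi$ into those of $\Phi'$ from left to right, using part 2 at lower levels. Then apply \textsc{Conv}.

Part 2 is by an inner induction on the derivation, with chopping handled as in Lemma~\ref{lem:subst}. At $x[\sigma]$ we turn $\sigma:\Phi$ into $\sigma:\Phi'$ entry by entry, using part 1 at lower levels. We then apply \textsc{Var} and convert $[\sigma]A'$ to $[\sigma]A$. All the types involved have sorts by Lemma~\ref{lem:subst}.
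\end{proof}

\begin{lemma}[Basic properties]\label{lem:basic}\mbox{}
\begin{enumerate}
\item If $\Psi\vdash M:A$, then $A$ is a type or a top sort.
\item A term has at most one type up to $\equiv$, and a contextual type has at most one sort.
\item Reducing the subject of a typing judgment preserves the judgment.
\item Convertible types have the same sort, and no type is convertible to a top sort.
\item If $\Psi\vdash A:s$ with $s$ a top sort, then $A$ is a sort or a product.
\end{enumerate}
\end{lemma}
\begin{proof}
A derivation of $M:A$ ends with the rule for the outer constructor of $M$, followed by uses of \textsc{Conv}. We can therefore invert it as for pure type systems \cite[\S5.2]{Bar92}.

For part 1, the result types of \textsc{Var} and \textsc{App} have sorts by Lemmas~\ref{lem:weak} and~\ref{lem:subst}. The other rules are immediate. Part 2 is by induction on the subject, using inversion, functionality and confluence.

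Part 3 is by induction on the derivation. For a redex $(\lambda x{:}U.\,M)\,N$ at the root, inversion gives $\Psi,x{:}U\vdash M:B$ and $\Psi\vdash N:U'$ with $\Pi x{:}U.\,B\equiv\Pi x{:}U'.\,B'$. Lemma~\ref{lem:conv}(1) gives $N:U$, and we conclude by substitution and \textsc{Conv}. A step in a declaration or annotation is handled by Lemma~\ref{lem:conv}(2); for \textsc{Lam}, we also make the same step in the product premise. A step in an argument or in an entry of $\sigma$ changes the result type and the types of later entries only up to $\equiv$. There we use \textsc{Conv} and Lemma~\ref{lem:conv}(1). The remaining steps follow directly from the induction hypothesis.

Part 4 follows from confluence and parts 2 and 3. For part 5, the rules \textsc{Var}, \textsc{App} and \textsc{Lam} assign types that have sorts, and these are not convertible to $s$.
\end{proof}

\subsection{Normalization}

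In this subsection the specification is tame. We interpret types by sets of untyped $\lambda$-terms, adapting Geuvers' proof for the Calculus of Constructions \cite{Geuvers}.

Let $\SN$ be the set of strongly $\beta$-normalizing untyped terms. A set $X\subseteq\SN$ is \emph{saturated} if it contains $z\,\vec t$ for every variable $z$ and all $\vec t\in\SN$, and contains $(\lambda z.t)\,t'\,\vec t$ whenever $t'\in\SN$ and $t[t'/z]\,\vec t\in X$. The collection $\SAT$ of saturated sets contains $\SN$. It is closed under non-empty intersections and under
$X\Rightarrow Y=\{t\mid t\,t'\in Y\text{ for all }t'\in X\}$ \cite{Bar92}.

\paragraph{Carriers}
Each type $A$, of sort $s$, receives a non-empty set of possible values for its inhabitants:
\[
V(A)=\begin{cases}
\{\bullet\}&\text{if $s$ is not a kind sort,}\\
V(U)\to V(B)&\text{if $s$ is a kind sort, not small, and $A=\Pi x{:}U.\,B$,}\\
\SAT&\text{otherwise.}
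\end{cases}
\]
For a top sort $s$ we put $V(s)=\SAT$. For contextual types we put
\[
V(A[y_1{:}U_1,\dots,y_r{:}U_r])=V(U_1)\times\dots\times V(U_r)\to V(A).
\]
Arrows denote full function spaces. Thus $V(U)$ is a singleton if the sort of $U$ is not a kind sort. Also $V(s)=\SAT$ for every target $s$, since a target is either a top sort or a universe.

\begin{lemma}[Carriers]\label{lem:car}\mbox{}
\begin{enumerate}
\item $V$ is invariant under weakening, well-typed substitution, conversion of declarations, and conversion of types and contextual types.
\item For every type $\Pi x{:}U.\,B$, the set $V(U)\to V(B)$ is a retract of $V(\Pi x{:}U.\,B)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For part 1, confluence lets us replace conversion of types by reduction. All the operations preserve sorts, and $V(A)$ depends only on the sort of $A$ when that sort is small. A sort that is not small is a top sort, so $A$ is then a sort or a product by Lemma~\ref{lem:basic}(5). The operations preserve this form and act on the components, and we conclude by induction on the expression.

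For part 2, let $(s_1,s_2,s_3)$ be the rule used. If $s_2$ is not a kind sort, the function space is a singleton. Otherwise $s_3$ is a kind sort too. If $s_3$ is not small, the two sets are equal. If $s_3$ is small, then so is $s_2$, and $V(B)=V(\Pi x{:}U.\,B)=\SAT$. By tameness $s_1$ is not a kind sort. Hence $V(U)$ is a singleton, and the function space is in bijection with $\SAT$.
\end{proof}

This is the only use of tameness. For each pair of sets arising in part 2, fix maps $\n{lam}$ and $\n{app}$ with $\n{app}\circ\n{lam}=\mathrm{id}$ on the function space. We choose them to depend only on the two sets.

\paragraph{Values and saturated sets}
A \emph{valuation} $\xi$ of $\Psi$ assigns an element of $V(U)$ to each $x{:}U$ in $\Psi$. By recursion on well-typed expressions we define a value $\val{M}\xi\in V(A)$ for $M:A$, a value $\val{N}\xi\in V(U)$ for $N:U$, and saturated sets $\sem{A}\xi$ and $\sem{U}\xi$:
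\begin{align*}
\val{s}\xi&=\SN\text{ or }\bullet\text{, whichever lies in the carrier}\\
\val{x[N_1,\dots,N_r]}\xi&=\xi(x)(\val{N_1}\xi,\dots,\val{N_r}\xi)\\
\val{\vec y.M}\xi&=\bigl(\vec v\mapsto\val{M}\xi[\vec y:=\vec v]\bigr)\\
\val{\lambda x{:}U.\,M}\xi&=\n{lam}\bigl(v\mapsto\val{M}\xi[x:=v]\bigr)\\
\val{M\,N}\xi&=\n{app}(\val{M}\xi)(\val{N}\xi)\\
\val{\Pi x{:}U.\,B}\xi&=\sem{U}\xi\Rightarrow\textstyle\bigcap_{v\in V(U)}\sem{B}\xi[x:=v]\\[1ex]
\sem{A}\xi&=\val{A}\xi\text{ if the sort of $A$ is a target, and }\SN\text{ otherwise}\\
\sem{A[\cdot]}\xi&=\sem{A}\xi\\
\sem{A[y{:}U,\Phi]}\xi&=\sem{U}\xi\Rightarrow\textstyle\bigcap_{v\in V(U)}\sem{A[\Phi]}\xi[y:=v].
\end{align*}
We also put $\sem{s}\xi=\SN$ for top sorts, so this equation holds for every sort.

The clauses use typing information only through sorts and carriers. By Lemmas~\ref{lem:basic} and~\ref{lem:car}, they land in the stated sets and do not depend on the derivation. For the same reason, they are unaffected by weakening and by conversion of declarations.

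\begin{lemma}[Invariance]\label{lem:inv}
Under the hypotheses of Lemma~\ref{lem:subst},
$\val{[N/x]M}\xi=\val{M}\xi[x:=\val{N}\xi]$,
and likewise for objects and for $\sem{\cdot}$. If $A$ and $B$ are convertible types, then $\sem{A}\xi=\sem{B}\xi$.
\end{lemma}
\begin{proof}
For substitution we use induction on the level of $x$, and then on the expression. Let $N=\vec y.M_0$, $\xi'=\xi[x:=\val{N}\xi]$ and $\sigma'=[N/x]\sigma$. At $x[\sigma]$, the outer and inner hypotheses give
\[
\val{[\sigma']M_0}\xi=\val{M_0}\xi[\vec y:=\val{\sigma'}\xi]=(\val{N}\xi)(\val{\sigma}\xi')=\val{x[\sigma]}\xi'.
\]
The other clauses commute with substitution, because it preserves sorts and carriers and hence the maps $\n{lam}$ and $\n{app}$.

In a well-typed redex, the abstraction and the application use convertible products, and so the same pair $\n{lam},\n{app}$. The identity $\n{app}\circ\n{lam}=\mathrm{id}$ and the first claim show that contraction preserves the value. By induction on the expression, every reduction step preserves $\val{\cdot}$ and $\sem{\cdot}$. The second claim follows by confluence.
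\end{proof}

\paragraph{Soundness}
We translate expressions to untyped terms by raising meta-variables to functions. The translation keeps annotations. Here $\pi$ is a reserved variable and $d$ is fresh.
\[
\begin{array}{rcl@{\qquad}rcl}
\|s\|&=&\pi & \|x[N_1,\dots,N_r]\|&=&x\,\|N_1\|\cdots\|N_r\|\\
\|M\,N\|&=&\|M\|\,\|N\| & \|\lambda x{:}U.\,M\|&=&(\lambda d.\lambda x.\|M\|)\,\|U\|\\
\|\vec y.M\|&=&\lambda\vec y.\|M\| & \|\Pi x{:}U.\,B\|&=&\pi\,\|U\|\,(\lambda x.\|B\|)\\
\|A[\cdot]\|&=&\|A\| & \|A[y{:}U,\Phi]\|&=&\pi\,\|U\|\,(\lambda y.\|A[\Phi]\|)
\end{array}
\]
Induction on the level of $x$ and then on $M$ gives $\|M\|[\|N\|/x]\to_\beta^*\|[N/x]M\|$. Each reduction step of an expression therefore yields at least one $\beta$-step of its translation.

\begin{theorem}[Strong normalization]\label{thm:sn}
Over a tame functional specification, every well-typed term, object and contextual type is strongly normalizing.
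\end{theorem}
\begin{proof}
Let $\xi$ be a valuation of $\Psi$, and let $\rho$ be an untyped substitution with $\rho(x)\in\sem{U}\xi$ for each $x{:}U$ in $\Psi$. We prove, by induction on the height of derivations, that
\begin{enumerate}
\item[(a)] $\Psi\vdash M:A$ implies $\rho\|M\|\in\sem{A}\xi$;
\item[(b)] $\Psi\vdash N:U$ implies $\rho\|N\|\in\sem{U}\xi$;
\item[(c)] $\Psi\vdash U:s$ implies $\rho\|U\|\in\SN$.
\end{enumerate}
Such a pair $(\xi,\rho)$ restricts to $\Psi|_n$. It also extends to any further declaration, by taking an arbitrary value and a fresh variable.

\textsc{Sort} is immediate, and \textsc{Conv} follows from Lemma~\ref{lem:inv}. For \textsc{Pi} and \textsc{CType}, extend $(\xi,\rho)$ in the way just described. The translations of all components are in $\SN$ by the induction hypothesis, which applies to the declarations of $\Phi$ by Lemma~\ref{lem:weak}(1). The whole translation is then in $\SN$.

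For \textsc{App}, choose $v=\val{N}\xi$ in the intersection. This gives
\[
\rho\|M\,N\|\in\sem{B}\xi[x:=\val{N}\xi]=\sem{[N/x]B}\xi .
\]
For \textsc{Var}, start from $\rho(x)\in\sem{A[\Phi]}\xi$ and repeat this argument for each entry of $\sigma$.

For \textsc{Lam}, take $t\in\sem{U}\xi$ and $v\in V(U)$. The induction hypothesis gives $\rho[x:=t]\|M\|\in\sem{B}\xi[x:=v]$ and $\rho\|U\|\in\SN$. Two head expansions show that $(\rho\|\lambda x{:}U.\,M\|)\,t$ lies in the same set. The sort of a product is a target, so this is the required statement. For \textsc{Obj}, restrict $(\xi,\rho)$ to $\Psi|_n$ and argue in the same way, with one head expansion for each variable of $\Phi$.

Taking $\rho$ to be the identity shows that translations of well-typed expressions are in $\SN$. The expressions are therefore strongly normalizing.
\end{proof}

\subsection{Looping terms}

In this subsection the specification is standard and not tame. The rule that violates tameness gives a universe $u$, an axiom $u:u'$, and a non-empty path $u'\leadsto\dots\leadsto q$ to a typed sort $q$. Thus $q$ is a universe, and both $(u,u,u)$ and $(q,q,q)$ are rules.

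For each of the $m$ rules on the path, choose a type $A_i$ whose sort is the first component of that rule, in a context $\Gamma_i$ of the underlying pure type system. Make these contexts disjoint, and give level $2$ to all their variables and to the binders and arguments in $\Gamma_i$ and $A_i$. Chopping at level $2$ removes nothing from them, so the judgments remain derivable. Let $\Gamma_0$ consist of $\Gamma_1,\dots,\Gamma_m$ followed by these declarations of level $2$:
\begin{gather*}
a_i:A_i\ \ (1\le i\le m),\qquad o:u,\qquad\bot:q,\qquad\n{yes}:\bot,\qquad\n{no}:\bot,\\
c:\bot[y^0{:}o],\qquad c':o[y^0{:}\bot],\qquad T:u[y^0{:}\bot].
\end{gather*}
The type $O=\Pi z_m{:}A_m\dots\Pi z_1{:}A_1.\,u$ has sort $q$ and serves as a copy of $u$. If $B:u$ then $\lambda\vec z.B:O$, and if $\varphi:O$ then $\varphi\,\vec a:u$, where $\vec a=a_m\cdots a_1$.

From now on the variables $y,y'$ have level $0$, and all other bound variables have level $1$ unless marked otherwise. An arrow is a product of level $1$, and we omit annotations that can be read off the types. Our ambient contexts extend $\Gamma_0$ by variables of level at least $1$. Chopping at level $1$ removes nothing from them, so products of level $1$ obey the ordinary rules.

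To calculate, we use the erasure $|\cdot|$. It is defined like $\|\cdot\|$, except that
\[
|\lambda x{:}U.\,M|=\lambda x.|M|,\qquad|\Pi x{:}U.\,B|=\pi,\qquad|c[M]|=|c'[M]|=|M| .
\]
As before, $|M|[|N|/x]\to_\beta^*|[N/x]M|$ for $x\ne c,c'$. Write $M\approx M'$ if $|M|=_{\beta\eta}|M'|$.

\paragraph{Codes for large types}
Call a type \emph{negative} if it has the form $\Pi\Delta.\bot$, where the declarations in $\Delta$ have level $1$ and sort $q$. As a list of arguments, $\hat\Delta$ stands for the $\eta$-expanded variables of $\Delta$. For $\varphi:O$ and negative $K=\Pi\Delta.\bot$, define
\[
\El(\varphi)=\Pi x{:}\bot[y{:}\varphi\,\vec a].\,\bot,
\qquad
\code{K}=\lambda\vec z.\,\Pi x'{:}o[y'{:}K].\,o .
\]
Then $\El(\varphi)$ is negative. We have $\code{K}:O$ by the rule $(u,u,u)$, since $K$ occurs only in a local context. For $h:K$ and $e:\El\code{K}$, define
\[
\up h=\lambda x.\,x[\lambda x'.\,x'[h]]\ :\ \El\code{K},
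\qquad
\dn e=\lambda\Delta.\,e\,\bigl(y.\,c[\,y\,(y'.\,c'[y'\,\hat\Delta])\,]\bigr)\ :\ K .
\]
In $\dn e$, each variable of level $0$ is used before it is chopped. The arrows bind more tightly than application. Unfolding gives $\dn\up h\approx\lambda\Delta.\,h\,\hat\Delta\approx h$.

We encode tuples by the negative type $\exists\Delta=(\Pi\Delta.\bot)\to\bot$ and the terms $\langle\vec N\rangle=\lambda k.\,k\,\vec N$. If $M'$ has a negative type $\Pi\Delta'.\bot$ that does not depend on $\Delta$, we put
\[
(\letin{\hat\Delta}{M}M')=\lambda\Delta'.\,M\,(\lambda\Delta.\,M'\,\hat\Delta').
\]
When $M\approx\langle\vec N\rangle$, this is $\approx[\vec N/\hat\Delta]M'$.

\paragraph{The paradox}
Hurkens' paradox \cite{Hurkens} uses a function that places its argument beneath a polymorphic abstraction. Our polymorphic abstractions are objects of level $2$, and \textsc{Obj} would chop such an argument away. The construction below needs only one polymorphic object, and its free variables are in $\Gamma_0$.

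\begin{lemma}[Looping]\label{lem:loop}
Let $K$ be a negative type in $\Gamma_0$, and let $\Gamma_0\vdash f:K\to K$. One can compute terms $L_0,L_1,\dots$ with $\Gamma_0\vdash L_j:K$ and $L_j\approx f\,L_{j+1}$. They use only levels $0,1,2$ if $K$ and $f$ do.
\end{lemma}
\begin{proof}
For $X:q$, put $\wp X=X\to O$ and $S(X)=(X\to\wp\wp X)\to\wp\wp X\to O$. Since $q$ is typed, a local context may declare $X{:}q$. So
\[
D=\bigl(\Pi x^2{:}S(X)[X{:}q].\,O\bigr)\to O
\]
has sort $q$. For $X:q$, $g:X\to\wp\wp X$, $t:\wp\wp X$, $v:D$ and $P:\wp D$, define
\begin{align*}
v_X\,g\,t&=v\,(\lambda x^2.\,x[X]\,g\,t)&&:O\\
P^g&=\lambda b{:}X.\,\code{\exists(v{:}D,\ \El(P\,v),\ \El(v_X\,g\,(g\,b)))}&&:\wp X .
\end{align*}
Informally, $v$ is a class of structures $(X,g,t)$, and $P^g\,b$ says that $(X,g,g\,b)$ belongs to some class in $P$. Next, define
\begin{align*}
G&=\lambda v{:}D.\lambda P{:}\wp D.\,\code{\Pi g{:}D\to\wp\wp D.\,\Pi t{:}\wp\wp D.\ \El(v_D\,g\,t)\to\El(t\,P^g)}\\
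\n{Sat}(v,v')&=\El(v_D\,G\,(G\,v'))\\
\n{Desc}(P)&=\Pi v{:}D.\ \El(P\,v)\to\El(G\,v\,P)\\
W(v)&=\Pi P{:}\wp D.\ \n{Desc}(P)\to\El(P\,v)\to K\\
F&=\lambda P{:}\wp D.\,\code{\exists(v{:}D,\ \El(P\,v),\ \n{Sat}(v,v),\ W(v))}\\
\Omega&=\lambda k.\,k\,\bigl(X.\,\lambda g.\lambda t.\,\code{\Pi P{:}\wp D.\ \El(F\,P)\to\El(t\,P^g)}\bigr)\\
Q&=\lambda v{:}D.\,\code{\Pi P{:}\wp D.\ \El(P\,v)\to\El(G\,v\,P)} .
\end{align*}
Here $G:D\to\wp\wp D$, $F:\wp\wp D$, $\Omega:D$ and $Q:\wp D$, and every coded type is negative. One may read $G\,v\,P$ as ``$v$ has a predecessor in $P$'' and $W(v)$ as ``$v$ is well-founded''. The argument of $k$ in $\Omega$ is the only new object of level $2$. Its free variables are in $\Gamma_0$, so \textsc{Obj} applies.

Write $P^+$ for $P^G$. Reduction gives
\begin{align*}
P^+\,v'&\equiv\code{\exists(v{:}D,\ \El(P\,v),\ \n{Sat}(v,v'))},\\
\Omega_D\,g\,t&\equiv\code{\Pi P{:}\wp D.\ \El(F\,P)\to\El(t\,P^g)} .
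\end{align*}
With these conversions, the following terms have the stated types.
\begin{align*}
\n{next}&:\Pi P.\ \n{Desc}(P)\to\n{Desc}(P^+)\\
&=\lambda P.\lambda d.\lambda v'.\lambda e.\ \letin{v,p,r}{\dn e}\dn(d\,v\,p)\,G\,(G\,v')\,r\\
\n{grow}&:\Pi P.\ \El(F\,P)\to\El(F\,P^+)\\
&=\lambda P.\lambda e.\ \letin{v,p,r,w}{\dn e}\up\langle v,\up\langle v,p,r\rangle,r,w\rangle\\
\n{inj}&:\Pi P.\ \El(F\,P)\to\El(G\,\Omega\,P)\\
&=\lambda P.\lambda e.\ \up(\lambda g.\lambda t.\lambda h.\ \dn h\,P\,e)\\
r_0&:\n{Sat}(\Omega,\Omega)\\
&=\up(\lambda P.\lambda e.\ \n{inj}\,P^+\,(\n{grow}\,P\,e))\\
w_0&:W(\Omega)\\
&=\lambda P.\lambda d.\lambda p.\ f\,\bigl(\letin{v,p',r,w}{\dn(\dn(d\,\Omega\,p)\,G\,F\,(\up\n{grow}))}\\
&\hspace{9em}w\,P^+\,(\n{next}\,P\,d)\,p'\bigr)\\
p_0&:\El(Q\,\Omega)\\
&=\up(\lambda P.\lambda p.\ \n{inj}\,P\,(\up\langle\Omega,p,r_0,w_0\rangle))\\
d_0&:\n{Desc}(Q)\\
&=\lambda v.\lambda h.\ \dn h\,Q\,h
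\end{align*}
In $\n{next}$, we instantiate $g,t$ with $G$ and $G\,v'$. The resulting premise is $\n{Sat}(v,v')$ and the conclusion is $\El(G\,v'\,P^+)$. In $w_0$, we instantiate them with $G$ and $F$. The premise $\El(\Omega_D\,G\,F)$ is the type of $\up\n{grow}$, and the conclusion is $\El(F\,P^+)$.

Put $P_0=Q$ and
\begin{gather*}
P_{j+1}=P_j^+,\qquad d_{j+1}=\n{next}\,P_j\,d_j,\qquad p_{j+1}=\up\langle\Omega,p_j,r_0\rangle,\\
e_j=\up\langle\Omega,p_j,r_0,w_0\rangle,\qquad L_j=w_0\,P_j\,d_j\,p_j .
\end{gather*}
Then $d_j:\n{Desc}(P_j)$, $p_j:\El(P_j\,\Omega)$, $e_j:\El(F\,P_j)$ and $L_j:K$. The definitions give
\begin{equation}\label{eq:step}
\n{grow}\,P_j\,e_j\approx e_{j+1},\qquad\dn(\n{inj}\,P\,e)\,g\,t\,(\up h)\approx h\,P\,e .
\end{equation}
We claim that $d_j\,\Omega\,p_j\approx\n{inj}\,P_j\,e_j$. For $j=0$ we have $d_0\,\Omega\,p_0\approx\dn p_0\,Q\,p_0\approx\n{inj}\,Q\,e_0$. For the induction step, (\ref{eq:step}) gives
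\begin{align*}
d_{j+1}\,\Omega\,p_{j+1}&\approx\dn(d_j\,\Omega\,p_j)\,G\,(G\,\Omega)\,r_0\\
&\approx\n{inj}\,P_{j+1}\,(\n{grow}\,P_j\,e_j)\approx\n{inj}\,P_{j+1}\,e_{j+1}.
\end{align*}
By the claim and (\ref{eq:step}), $\dn(d_j\,\Omega\,p_j)\,G\,F\,(\up\n{grow})\approx e_{j+1}$. The tuple opened by $w_0$ in $L_j$ is therefore $\langle\Omega,p_{j+1},r_0,w_0\rangle$, and
\[
L_j\approx f\,(w_0\,P_{j+1}\,d_{j+1}\,p_{j+1})=f\,L_{j+1}.\qedhere
\]
\end{proof}

The relation $\approx$ ignores $c$ and $c'$, but conversion does not. The next lemma relates the two.

\begin{lemma}[Reading back]\label{lem:back}
Let $\Gamma_0\vdash M:\bot$ and $M\approx b$, where $b\in\{\n{yes},\n{no}\}$. Then $M\longrightarrow^* C(b)$ for some finite nesting $C$ of the operations $c[-]$ and $c'[-]$.
\end{lemma}
\begin{proof}
Write $M=C(M')$ with $C$ maximal, and $M'=H\,N_1\cdots N_r$ with $H$ not an application. The type of $M'$ is $\bot$ or $o$, and neither is convertible to a sort or a product. By inversion and maximality there are two cases. Either $H$ is an abstraction and $r\ge1$, or $H=x[\sigma]$ with $x\ne c,c'$.

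In the first case, contract $H\,N_1$ and repeat. On $|M|$ this performs the leftmost $\beta$-step, possibly followed by other $\beta$-steps. Now $|M|$ has a $\beta\eta$-normal form, and hence a $\beta$-normal form \cite[\S15.1]{Bar84}. No reduction from such a term contains infinitely many leftmost steps \cite[\S13.2]{Bar84}. So we eventually reach the second case. The erasure is then $x$ applied to some arguments. It is $\beta\eta$-equal to $b$, so $x=b$ and there are no arguments.
\end{proof}

\subsection{Decidability}

\begin{theorem}[Decidability of Type Checking]\label{thm:main}
Fix an effective functional specification.
\begin{enumerate}
\item If it is tame, all judgments of Figure~\ref{fig:rules} are decidable, with no bound on levels and no restriction to normal forms.
\item If it is standard and not tame, there is a context $\Gamma_0$ for which $\Gamma_0\vdash M:A$ is undecidable, even when only levels $0,1,2$ occur. Moreover, some well-typed term with these levels has no normal form.
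\end{enumerate}
Hence, for effective standard functional specifications, tameness, strong normalization, weak normalization and decidability of type checking are equivalent.
\end{theorem}
\begin{proof}
\emph{Part 1.} Given a well-formed context, we infer the type of a term, infer the sort of a contextual type, and check an object against a well-formed contextual type. The three procedures are defined by mutual recursion on the subject. Inferred types can be normalized, by Lemma~\ref{lem:basic} and Theorem~\ref{thm:sn}, and confluence reduces $\equiv$ to equality of normal forms.
\begin{itemize}
\item For a sort, consult the axioms. For a product, infer the two sorts and consult the rules.
\item For $A[\Phi^n]$, check the declarations of $\Phi$ in order over $\Psi|_n$, and then infer the sort of $A$.
\item To check $\hat\Phi^n.M$ against $A[\Phi^n]$, compare shapes, infer the type of $M$ in $\Psi|_n,\Phi$, and compare it with $A$.
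\item For $x[\sigma]$, look up $x$ and check the entries from left to right. Each expected type is well-formed by Lemma~\ref{lem:subst}.
\item For $M\,N$, require the normal form of the type of $M$ to be a product, and check $N$ against its domain.
\item For $\lambda x{:}U.\,M$, infer the sort of $U$ and the type $B$ of $M$. Fail if $B$ is a top sort. Otherwise $B$ has a unique sort, which we find by enumerating derivations. Then consult the rules.
\end{itemize}
The procedures terminate and are sound. They are complete by inversion and Lemmas~\ref{lem:conv} and~\ref{lem:basic}.

A context is checked one declaration at a time. To decide $\Psi\vdash N:U$, check $\Psi$, then $U$, then $N$. To decide $\Psi\vdash M:A$, check $\Psi$ and infer a type $B$ for $M$. Accept if $A$ and $B$ are the same top sort, or if $A$ has a sort and $A\equiv B$.

\emph{Part 2.} We work in $\Gamma_0$ with the conventions of the previous subsection. Define
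\begin{align*}
\n{Nat}&=\bigl(\Pi x^2{:}((X\to X)\to X\to X)[X{:}q].\,\bot\bigr)\to\bot\\
\overline{i}&=\lambda k.\,k\,(X.\,\lambda g.\lambda z.\,g^i z)\\
\n{succ}&=\lambda l.\lambda k.\,l\,\bigl(\lambda x^2.\,k\,(X.\,\lambda g.\lambda z.\,g\,(x[X]\,g\,z))\bigr)\\
Y&=\bot\to(\n{Nat}\to\bot)\to\bot\\
\n{step}&=\lambda r{:}Y.\lambda b.\lambda h.\,r\,(h\,\overline0)\,(\lambda l.\,h\,(\n{succ}\,l))\\
\n{case}&=\lambda l.\lambda b.\lambda h.\,l\,\bigl(\lambda x^2.\,x[Y]\,\n{step}\,(\lambda b.\lambda h.\,b)\,b\,h\bigr).
\end{align*}
The objects of level $2$ here have only free variables of level $2$. So $\overline i:\n{Nat}$, $\n{succ}:\n{Nat}\to\n{Nat}$ and $\n{case}:\n{Nat}\to Y$. We have $\n{succ}\,\overline i\approx\overline{i+1}$ and $\n{case}\,\overline0\,b\,h\approx b$. Induction on $i$ gives $\n{case}\,\overline{i+1}\,b\,h\approx h\,\overline i$.

Consider two-counter machines with accepting and rejecting halt instructions, started at instruction $0$ with both counters zero. They simulate Turing machines \cite{Minsky}, so no decidable set contains all the accepting machines and none of the rejecting ones. Given a machine with instructions $0,\dots,\ell$, let $K=\n{Nat}\to\n{Nat}\to\n{Nat}\to\bot$ and
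\[
f=\lambda r{:}K.\lambda l.\lambda x_1.\lambda x_2.\ \n{case}\,l\,I_0\,(\lambda l.\,\n{case}\,l\,I_1\,(\dots(\lambda l.\,\n{case}\,l\,I_\ell\,(\lambda l.\,\n{no}))\dots)).
\]
The term $I_i$ represents instruction $i$:
\begin{itemize}
\item a halt is $\n{yes}$ or $\n{no}$;
\item an increment of the first counter with a jump to $j$ is $r\,\overline j\,(\n{succ}\,x_1)\,x_2$;
\item a test of the first counter, jumping to $j$ on zero and otherwise decrementing and jumping to $j'$, is $\n{case}\,x_1\,(r\,\overline j\,x_1\,x_2)\,(\lambda x_1.\,r\,\overline{j'}\,x_1\,x_2)$.
\end{itemize}
The second counter is treated symmetrically.

Take the terms $L_j$ of Lemma~\ref{lem:loop}, and put $R=L_0\,\overline0\,\overline0\,\overline0$ and $R'=[\n{yes}/\n{no}]R$. Since $L_j\approx f\,L_{j+1}$, induction on $j$ shows that $R$ is $\approx$ to $L_j$ applied to the configuration after $j$ steps, as long as the machine runs. Thus $R\approx\n{yes}$ if it accepts, and $R\approx\n{no}$ if it rejects.

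Now apply Lemma~\ref{lem:back}. If the machine accepts, both $R$ and $R'$ reduce to the same term $C(\n{yes})$. If it rejects, they reduce to the distinct normal forms $C(\n{no})$ and $C(\n{yes})$. By inversion and confluence, the judgment
\[
\Gamma_0\vdash\lambda h{:}T[R].\,h\ :\ T[R]\to T[R']
\]
is derivable exactly when $R\equiv R'$. A decision procedure for it would separate the accepting machines from the rejecting ones.

Finally, if every such $R$ had a normal form, so would $R'$. We could then find both by search and compare them, which would again separate the machines. So some $R$ has no normal form. The equivalences follow from the two parts and Theorem~\ref{thm:sn}.
\end{proof}

\section{Related Work}

\paragraph{Multi-level contextual types}
Levels, chopping and the form of the product rule are due to Boespflug and Pientka \cite{BP}. Their decidability proof rests on hereditary substitution, which terminates by induction on simple approximations of types. That measure is not available once type variables can be instantiated impredicatively. Abel and Pientka \cite{AP} study non-canonical terms with explicit substitutions, for LF and two levels. The closest polymorphic system is M\oe bius \cite{Moebius}, which already allows type variables in local contexts. It extends System F, rather than a dependent type theory, with code types and pattern matching.

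\paragraph{Dependent types with computation over syntax}
Cocon \cite{Cocon} places a normalizing Martin-L\"of type theory over contextual LF. DeLaM \cite{DeLaM} adds recursion on code to a layered Martin-L\"of type theory and has decidable conversion. Both separate the language being represented from the language that inspects it, and neither has variables of every level. Our calculus uses one language at all levels but cannot inspect code. Its rules differ from theirs, and neither part of Theorem~\ref{thm:main} is a claim about those systems.

\paragraph{Normalization of pure type systems}
The interpretation by saturated sets and set-theoretic carriers goes back to Tait and Girard \cite{Girard}, and our presentation follows Geuvers \cite{Geuvers}. What we add is the choice of carriers from the graph of sorts, together with Lemma~\ref{lem:car}(2), which accommodates arbitrary local contexts. A recent preprint \cite{OpenAI} proves that weak normalization implies strong normalization for every pure type system. It also sets a graph condition against a paradox, which it builds using wrappers. We do not use that result. Our condition must differ from any criterion for the underlying systems, since higher-order logic normalizes and its multi-level extension does not.

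\paragraph{Paradoxes and looping combinators}
Lemma~\ref{lem:loop} is a version of Girard's paradox \cite{Girard}. The double power set and the style of the well-foundedness argument come from Hurkens \cite{Hurkens}; see also \cite{Coq23,Spiwack}. Universal types of classes of structures appear in work of Coquand \cite{Coq86} and Miquel \cite{Miquel}. The feature needed here is that the only polymorphic abstraction has no free variables outside $\Gamma_0$. The route from a paradox to a looping family, and from there to undecidability, is due to Meyer and Reinhold \cite{MR}, Howe \cite{Howe}, and Coquand and Herbelin \cite{CH}. The last of these papers also uses double negation with an answer type, as our codes do.

\section{Conclusion}

Decidable type checking for multi-level contextual types extends from the canonical forms of LF to arbitrary terms over every effective, tame, functional specification. In particular, the Calculus of Constructions can be given meta-variables of all levels while keeping strong normalization. Among standard specifications no further case is possible. A system with nested universes, each closed under products, must therefore depart from the rules of Figure~\ref{fig:rules} to remain decidable, for instance by taking the local context into account when assigning a sort to a product.

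We have not classified the specifications that are neither tame nor standard. We have also not treated non-functional specifications, $\eta$-conversion, or the rewrite rules and recursors proposed in \cite{BP}.

\begin{thebibliography}{99}
\bibitem{AP} A.~Abel and B.~Pientka. Explicit substitutions for contextual type theory. LFMTP 2010. arXiv:1009.2789.
\bibitem{Bar84} H.~Barendregt. \emph{The Lambda Calculus: Its Syntax and Semantics}. Revised edition, North-Holland, 1984.
\bibitem{Bar92} H.~Barendregt. Lambda calculi with types. In \emph{Handbook of Logic in Computer Science}, vol.~2, Oxford University Press, 1992.
\bibitem{BP} M.~Boespflug and B.~Pientka. Multi-level contextual type theory. LFMTP 2011. arXiv:1111.0087.
\bibitem{Coq86} T.~Coquand. An analysis of Girard's paradox. LICS 1986.
\bibitem{Coq23} T.~Coquand. A variation of Reynolds-Hurkens paradox. arXiv:2308.16726, 2023.
\bibitem{CH} T.~Coquand and H.~Herbelin. A-translation and looping combinators in pure type systems. \emph{J.~Functional Programming} 4(1), 1994.
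\bibitem{Geuvers} H.~Geuvers. A short and flexible proof of strong normalization for the Calculus of Constructions. TYPES 1994, LNCS 996.
\bibitem{Girard} J.-Y.~Girard. \emph{Interpr\'etation fonctionnelle et \'elimination des coupures de l'arithm\'etique d'ordre sup\'erieur}. Th\`ese d'\'Etat, Paris 7, 1972.
\bibitem{Howe} D.~Howe. The computational behaviour of Girard's paradox. LICS 1987.
\bibitem{DeLaM} J.~Z.~S.~Hu and B.~Pientka. DeLaM: A dependent layered modal type theory for meta-programming. arXiv:2404.17065, 2024.
\bibitem{Hurkens} A.~Hurkens. A simplification of Girard's paradox. TLCA 1995.
\bibitem{Moebius} J.~Jang, S.~G\'elineau, S.~Monnier and B.~Pientka. M\oe bius: Metaprogramming using contextual types. POPL 2022. arXiv:2111.08099.
\bibitem{Luo} Z.~Luo. \emph{Computation and Reasoning: A Type Theory for Computer Science}. Oxford University Press, 1994.
\bibitem{MN} R.~Mayr and T.~Nipkow. Higher-order rewrite systems and their confluence. \emph{Theoretical Computer Science} 192, 1998.
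\bibitem{MR} A.~Meyer and M.~Reinhold. ``Type'' is not a type. POPL 1986.
\bibitem{Minsky} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{Miquel} A.~Miquel. \emph{Le calcul des constructions implicite: syntaxe et s\'emantique}. PhD thesis, Paris 7, 2001.
\bibitem{NPP} A.~Nanevski, F.~Pfenning and B.~Pientka. Contextual modal type theory. \emph{ACM Trans.\ Computational Logic} 9(3), 2008.
\bibitem{OpenAI} OpenAI. Weak and strong normalization in pure type systems. Preprint, github.com/openai/math, September 2026.
\bibitem{Cocon} B.~Pientka, D.~Thibodeau, A.~Abel, F.~Ferreira and R.~Zucchini. A type theory for defining logics and proofs. LICS 2019. arXiv:1905.02617.
\bibitem{Spiwack} A.~Spiwack. Notes on axiomatising Hurkens's paradox. arXiv:1507.04577, 2015.
\end{thebibliography}
\end{document}
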